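# Particle Numbers in Resampled Branching Particle Filters

Claude

*Autonomous unpublished manuscript*

**Abstract:** The resampled branching particle filter starts with $N$ particles and branches only those whose weight, relative to the average weight, leaves a window $(a,b)$. We determine how many particles it carries when the window is wide. The model is correctly specified, with a uniformly mixing signal, a bounded nonconstant sensor and regular noise, and $b\to\infty$ with $a=b^{-\theta+o(1)}$ and $b(\log b)^{12}\le N$. At times of order $\log b$, the particle number divided by $N$ follows an integer-valued square wave, away from its jumps. At times of order $(\log b)^2$, this wave is damped by the heat flow, and its phase is determined by the information gained from the observations. At all later times up to $o(e^N)$, the ratio converges in probability to $\theta I/L$, where $I$ and $L$ are the mutual information rate and the lautum information rate of signal and observations.

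**MSC 2020 subject classifications:** Primary 60G35, 65C35; secondary 60J80, 60K05, 94A17.

**Keywords and phrases:** Branching Process, Coupling, Lautum Information, Particle Filter, Renewal Theory.

## 1. Introduction

In nonlinear filtering, a hidden Markov chain $X$ on a Polish space $E$, with initial law $\pi_0$ and kernel $K$, is estimated from observations
$$Y_n=h(X_{n-1})+V_n,\qquad n=1,2,\dots$$
Here the $V_n$ are i.i.d. with density $g$ on $\mathbb R^d$ and independent of $X$. Particle filters approximate the conditional law $\pi_n$ of $X_n$ given $Y_1,\dots,Y_n$ by simulated copies of the signal, which are weighted at time $n$ by
$$\alpha_n(x)=g(Y_n-h(x))/g(Y_n).$$

Kouritzin [10] introduced a class of filters that resample one particle at a time. A particle is left alone while its weight stays between $a$ and $b$ times the average weight. Otherwise, it is replaced by a random number of copies having the average weight. The particle number $\mathbb N_n$, which determines the cost of step $n+1$, is not controlled explicitly. There is only the implicit control that comes from dividing by the *initial* number $N$ when computing the average weight. We ask: *what particle number does this control produce?*

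One might expect the answer to be $N$; see [10, Remark 2.3] and Kouritzin and MacKay [12, Section 3.2]. This is the correct mean when every particle is resampled, but under partial resampling it need not even be approximately correct. Theorem 5.3 of [10] keeps $\mathbb N_n/N$ between two constants over a fixed horizon, and stability of the particle number is studied further in [11]. The chopthin algorithm [7], the particle cascade [15] and the Moran-type systems of [3] regulate their populations explicitly. Splitting and killing outside a weight window is also familiar from neutron transport and polymer sampling [8]. We know of no earlier result that identifies the population of this filter under partial resampling, or shows that it oscillates.

Our main result, Theorem 2.1, does both for wide windows and uniformly mixing models. The mechanism is as follows. A relative weight is essentially a likelihood ratio for the hypothesis that the particle is the signal, so each particle runs a sequential probability ratio test in the sense of Wald [19]. As in importance sampling generally (see Chatterjee and Diaconis [2]), the particles that carry the weight differ from those that make up the numbers.

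- The weight is carried by paths typical of the posterior. Their log-weights rise at the mutual information rate $I$. Hence all the weight is split once every $(\log b)/I$ steps, which produces a cohort of $N$ particles.
- Almost all members of a cohort follow paths typical of the prior. Their log-weights fall at the lautum information rate $L$ of Palomar and Verdú [16]. Hence they die after $\log(1/a)/L$ steps.

The particle number is therefore $N$ times the number of living cohorts, until the cohorts lose their synchrony. We analyze the implementable algorithm of [10, Section 2.2], without extra particles or smoothing variables.

The algorithm, the theorem and two examples are given in Section 2. Section 3 studies the log-likelihood of a single path, and Section 4 locates the splitting times along a posterior path. Section 5 counts births and lifetimes in the particle system and proves the theorem. A conditional central limit theorem and an overshoot theorem are proved in the two appendices.

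## 2. Branching Algorithm and Its Particle Numbers

### 2.1. Algorithm

Fix $0<a<1<b$.

**Initialize:** Draw $\mathbb N_0=N$ independent particles $x_0^i$ from $\pi_0$. Set $\mathbb L_0^i=1$ and $\mathbb A_0=1$.

**Repeat:** for $n=1,2,\dots$ do

1. Weight: $\widehat{\mathbb L}_n^i=\alpha_n(x_{n-1}^i)\mathbb L_{n-1}^i$ for $i\le\mathbb N_{n-1}$.
2. Evolve: move the particles independently according to $K$.
3. Average: $\mathbb A_n=\frac1N\sum_i\widehat{\mathbb L}_n^i$ and $\widehat w_n^i=\widehat{\mathbb L}_n^i/\mathbb A_n$.
4. Branch: if $\widehat w_n^i\in(a,b)$, keep particle $i$ with weight $\widehat{\mathbb L}_n^i$. Otherwise, replace it by $\lfloor\widehat w_n^i\rfloor$ copies, plus one more with probability $\widehat w_n^i-\lfloor\widehat w_n^i\rfloor$, independently over $i$. Each copy has weight $\mathbb A_n$.
5. Relabel the resulting particles as $(x_n^i,\mathbb L_n^i)$, $i\le\mathbb N_n$, and set $w_n^i=\mathbb L_n^i/\mathbb A_n$.

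A branched particle is *split* if $\widehat w_n^i\ge b$ and *culled* if $\widehat w_n^i\le a$. In either case its copies are *born* at time $n$. An empty system stays empty.

**Remark 2.1.** Since $\sum_i\widehat w_n^i=N$, the conditional mean of $\mathbb N_n$ given these weights is $N+\sum_i(1-\widehat w_n^i)1_{\{a<\widehat w_n^i<b\}}$. The sum vanishes under complete resampling, but not in general.

### 2.2. Main Result

We use the following conditions.

**(C1)** $K$ has an invariant probability $\mu$, and $K(x,dx')=\mathsf k(x,x')\mu(dx')$ with $\epsilon\le\mathsf k\le1/\epsilon$ for some $\epsilon\in(0,1)$.

**(C2)** $h$ is bounded, measurable and not $\mu$-a.e. constant.

**(C3)** $g$ is strictly positive and continuous, and $\int e^{p\lambda(y)}g(y)dy<\infty$ for all $p$, where
$$\lambda(y)=\sup_{|u|,|u'|\le|h|_\infty}\log\frac{g(y-u)}{g(y-u')}.$$

**(C4)** The window depends on $N$. With $\ell=\log b$, we have $\ell\to\infty$, $\ell^{-1}\log(1/a)\to\theta\in(0,\infty)$ and $b\ell^{12}\le N$.

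Gaussian, Laplace and Cauchy noise all satisfy (C3).

Let $\mathbf K$ and $\Pi_n$ be the laws of $(X_0,\dots,X_n)$ before and after observing $Y_1,\dots,Y_n$. Write $D(\cdot\|\cdot)$ for relative entropy. The *information gain* is $J_n=D(\Pi_n\|\mathbf K)$. Set
$$I=\lim_n\frac{\mathbf EJ_n}{n},\qquad L=\lim_n\frac{\mathbf ED(\mathbf K\|\Pi_n)}{n},\qquad v=\lim_n\frac1n\operatorname{Var}\Big(\sum_{k=1}^n\log g(V_k)\,\Big|\,Y_1,\dots,Y_n\Big).$$
We show in Section 3 that these limits exist, the last almost surely, and are constants in $(0,\infty)$. Put
$$\rho=\theta I/L.$$
Finally, with $\mathcal Z$ standard normal, define
$$\begin{aligned}\Theta_\rho(s,\phi)&=\mathbf E\,\#\{j\in\mathbb Z:\ 0\le\phi+\sqrt s\,\mathcal Z-j<\rho\}\\&=\rho+\sum_{m=1}^\infty\frac{2\sin(\pi m\rho)}{\pi m}\,e^{-2\pi^2m^2s}\cos\big(2\pi m(\phi-\rho/2)\big).\end{aligned}\tag{2.1}$$
The second line is the Fourier series of the first.

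**Theorem 2.1.** *Suppose (C1)–(C4) hold. There is a constant $\kappa\ge0$, depending only on $(K,h,g)$, such that the following limits hold in probability as $N\to\infty$, for any times $n=n(N)$.*

**square wave:** *If $n=o(\ell^2)$ and $t_n=In/\ell$ stays bounded away from $\mathbb Z\cup(\mathbb Z+\rho)$, then*
$$\frac{\mathbb N_n}{N}-\#\{j\in\{0,1,2,\dots\}:\ t_n-\rho<j\le t_n\}\to0.$$

**damping:** *If $n/\ell^2\to t\in(0,\infty)$, then*
$$\frac{\mathbb N_n}{N}-\Theta_\rho\Big(vt,\frac{J_n}{\ell+\kappa}\Big)\to0.$$

**equilibrium:** *If $n/\ell^2\to\infty$ and $ne^{-N}\to0$, then $\mathbb N_n/N\to\rho$.*

**Remark 2.2.** By (2.1), $\Theta_\rho(s,\cdot)$ is constant exactly when $\rho$ is an integer. All three limits equal one precisely when $\theta=L/I$. Thus the wide window that preserves the initial particle number is $(b^{-L/I},b)$, whereas the symmetric window $(1/b,b)$ multiplies it in equilibrium by $I/L$.

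**Remark 2.3.** If $b>N$, no particle can be split and no second cohort is born. Hence the last requirement in (C4) is sharp up to the logarithmic factor. The theorem makes no claim for fixed windows or misspecified models. It also does not cover the numerical example of [10], whose sensor is unbounded.

### 2.3. Two Examples

In both examples $d=1$, (C1)–(C4) hold and $a=1/b$.

**Gaussian noise.** Let $g$ be standard normal and $s=\operatorname{Var}_\mu h$. With $X,X'$ independent of law $\mu$, Lemma 3.2 below gives
$$I+L=\mathbf E\log\frac{g(V)}{g(V+h(X)-h(X'))}=s.$$
The Gaussian capacity bound gives $I\le\frac12\log(1+s)<s/2$. Hence $\rho<1$, in line with the comparison of the two informations in [16]. The filter initially alternates between $N+o(N)$ and $o(N)$ particles, and it later settles below $N$.

**Clutter.** Let the $X_n$ be i.i.d. uniform on $[0,1]$, let $h(x)=x$, and let $g$ be the equal mixture of the Cauchy densities with scales $1$ and $\beta\le1$. The observation density $\bar g$ satisfies $\bar g(y)\le1\wedge C(1+y^2)^{-1}$. Also, $g(y-x)\ge c(1+y^2)^{-1}$ for $x\in[0,1]$. Both bounds are uniform in $\beta$, so
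$$L=\mathbf E\log\frac{\bar g(Y)}{g(Y-X')}\le C,\qquad I\ge\mathbf E\log g(V)\ge\tfrac12\log\tfrac1\beta-C.$$
Thus the equilibrium particle number can be an arbitrarily large multiple of $N$. By Fatou's lemma, so can its mean.

## 3. Notation, Posterior Path Law, Log-Likelihood Process

We assume (C1)–(C4) from now on. The positive constants $c,C$ may change from line to line and never depend on $N$ or on initial conditions.

Put $\lambda_n=\lambda(Y_n)$, $A_nf=\alpha_nKf$ and $A_{k,n}=A_k\cdots A_n$, with $A_{n+1,n}$ the identity. We must start the filter from an arbitrary law $\eta$. Let $\mathbf K_\eta$ be the law of the $K$-chain started from $\eta$. For a path $\xi$, define
$$S_n(\xi)=\sum_{k=1}^n\log\alpha_k(\xi_{k-1})-\log\eta(A_{1,n}1),\qquad S_{k,n}=S_n-S_k.$$
Then $\Pi_n=e^{S_n}\mathbf K_\eta$, its last marginal is $\pi_n$, and $J_n=\Pi_n(S_n)$. We add a superscript $\eta$ when necessary. Set
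$$H_{k,n}(x)=\frac{A_{k+1,n}1(x)}{\pi_k(A_{k+1,n}1)}=\mathbf K_x(e^{S_{k,n}}),$$
where the path on the right starts from $x$ at time $k$.

Under $P_\eta$, both signal and filter start from $\eta$. Under $P_z$ with $z=(x,\eta)$, the signal starts from $x$ and the filter from $\eta$. The process $Z_n=(X_n,\pi_n)$ is Markov, and $S_n(X)$ restarts with it. By (C3),
$$|\log\alpha_n|\le\lambda_n,\qquad|S_{n-1,n}|\le\lambda_n,\qquad\mathbf E[e^{p\lambda_n}\mid X,Y_1,\dots,Y_{n-1}]\le C_p.\tag{3.1}$$

The first lemma collects standard forgetting estimates; see [1, Chapter 4] and [4]. Let $\gamma=1-\epsilon^2$.

**Lemma 3.1.**

*(a) $H_{k,n}\le\epsilon^{-2}e^{\lambda_{k+1}}$ and $|S_n^\eta-S_n^{\eta'}|\le\lambda_1+C$.*

*(b) Under $\Pi_n^\eta$, the path is a Markov chain whose kernels do not depend on $\eta$ and have contraction coefficients at most $\gamma$.*

*(c) $|H_{k,n'}/H_{k,n}-1|\le\epsilon^{-2}\gamma^{n-k-1}$ for $k<n\le n'$. Consequently,*
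$$|H_{k,m}-H_{k,m-1}|\le Ce^{\lambda_{k+1}}\gamma^{m-k}\quad(m>k),\tag{3.2}$$
*and $S_n^{\eta'}-S_n^\eta$ converges, at a deterministic rate, to a function $\Delta$ of $Y$.*

*(d) $P_\eta(\Gamma)\le CP_{\eta'}(\Gamma)^{1/2}$ for every event $\Gamma$ determined by $Y$ and independent auxiliary variables.*

*Proof.* By (C1), $A_{k+1,n}1$ varies by a factor of at most $\epsilon^{-2}e^{\lambda_{k+1}}$. This gives (a), and it also gives (d) by the Cauchy–Schwarz inequality and (3.1).

The kernel into time $j$ in (b) is proportional to $\mathsf k(x,x')A_{j+1,n}1(x')\mu(dx')$. It therefore dominates $\epsilon^2$ times a probability that does not depend on $x$.

For (c), let $\psi=KA_{n+1,n'}1$, so that $\sup\psi\le\epsilon^{-2}\inf\psi$. The ratio $H_{k,n'}(x)/H_{k,n}(x)$ equals $\Pi_n(\psi(\xi_{n-1})\mid\xi_k=x)/\Pi_n(\psi(\xi_{n-1}))$. Now apply (b). The last assertion follows from $S_n^\eta-S_n^{\eta'}=\log\eta'(H^\eta_{0,n})$. □

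**Lemma 3.2.** *Let $\zeta$ be a $K$-chain independent of $(X,Y)$. The limits $I$ and $L$ exist in $(0,\infty)$. Uniformly in $z$ and $\zeta_0$, and for each $p\ge2$,*
$$\|S_n(X)-In\|_p+\|S_n(\zeta)+Ln\|_p\le C_p\sqrt n,\tag{3.3}$$
$$\mathbf E_ze^{-S_{k,n}(X)}=1,\qquad\mathbf E_ze^{-S_n(X)/2}\le Ce^{-cn}.\tag{3.4}$$
*Moreover, $\mathbf E_\eta\mathbf K_\eta(e^{S_n/2})\le Ce^{-cn}$.*

*Proof.* **Drifts:** Let $\xi$ be $X$ or $\zeta$. Let $e_n$ be the mean of $S_n(\xi)$, as a function of the initial state $(z,\xi_0)$. Run two copies with the same noise, coupling the chains $(X,\xi)$ so that they coalesce at a time $\tau$ with geometric tail, independent of the noise. Up to time $\tau$, use (3.1). After $\tau$, the paths and observations agree, so the two remaining sums differ by at most $\lambda_{\tau+1}+C$ by Lemma 3.1(a). Hence $\sup e_n-\inf e_n\le C$.

Since $\sup e_n$ is subadditive and $\inf e_n$ is superadditive, $e_n$ is within $C$ of a constant multiple of $n$. Under $P_\eta$ with $\zeta_0\sim\eta$, we have $\mathbf ES_n(X)=\mathbf EJ_n$ and $\mathbf ES_n(\zeta)=-\mathbf ED(\mathbf K_\eta\|\Pi_n)$. So the two constants are $I$ and $-L$. The martingale $S_k(\xi)+e_{n-k}(Z_k,\xi_k)$ has increments bounded by $\lambda_k+C$, and Burkholder's inequality gives (3.3).

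**Positivity:** Let $g_x=g(\cdot-h(x))$ and $\bar g_k=\int g_x\,\pi_k(dx)$. Then $S_{k,k+1}(X)=\log(g_{X_k}/\bar g_k)(Y_{k+1})$, which gives the first part of (3.4). For $k\ge1$, the conditional mean of $e^{-S_{k,k+1}(X)/2}$ given $X_0,\dots,X_{k-1},Y_1,\dots,Y_k$ is
$$1-\frac12\int\|\sqrt{g_x}-\sqrt{\bar g_k}\|_2^2\,K(X_{k-1},dx)\le1-\frac\epsilon4\iint\|\sqrt{g_x}-\sqrt{g_{x'}}\|_2^2\,\mu(dx)\mu(dx').$$
The right side is less than one by (C2), because distinct translates of a density are distinct. This proves (3.4). Finally, $\mathbf E_\eta\mathbf K_\eta(e^{S_n/2})=\mathbf E_\eta e^{-S_n(X)/2}$. Jensen's inequality now gives $I,L>0$. □

The next proposition describes the spread of $S_n$ for fixed observations. Its proof is in Appendix 1. Write $\Pi_n^x$ for $\Pi_n^{\delta_x}$.

**Proposition 3.1.** *(a) Outside an event of probability at most $Ce^{-cm}$,*
$$\sup_{x,s}\Pi_m^x(S_m\in[s,s+t])\le C(1+t)/\sqrt m\quad\text{for all }t\ge0.$$

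*(b) The limit $v$ exists and is a constant in $(0,\infty)$. Almost surely, $\sup_{n,\eta,\eta'}|J_n^\eta-J_n^{\eta'}|<\infty$ and*
$$\sup_{x,\eta,s}\big|\Pi_n^x\big(S_n^\eta-J_n^\eta\le s\sqrt{vn}\big)-P(\mathcal Z\le s)\big|\to0.$$

## 4. Splitting Times along a Posterior Path

Each split discards the amount by which the log-weight overshot $\ell$. On the damping scale there are order $\ell$ splits, so these amounts shift the phase by order one. Define
$$T(u)=\inf\{n\ge0:S_n(X)\ge u\},\qquad O(u)=S_{T(u)}(X)-u.$$

**Proposition 4.1.** *$P_z(O(u)>t)\le Ce^{-t}$ for all $z$ and $u,t>0$. There is a constant $\kappa$ such that $\sup_z|\mathbf E_zO(u)-\kappa|\to0$ as $u\to\infty$.*

This is a Markov renewal statement of the kind studied by Kesten [9] and, for hidden Markov likelihood ratios, by Fuh [6]. Appendix 2 gives a direct proof, which needs no additional non-lattice hypothesis.

The algorithm uses an estimated normalizing constant, so its thresholds are slightly perturbed. We treat all such perturbations at once. Fix $M\ge1$ and $n\le M\ell^2$. Given a path and an initial log-weight $u\in[\frac12\log a,\ell)$, consider times $0<\tau_1<\tau_2<\dots\le n$, with missing terms set to $\infty$. Put
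$$\omega_k=u+S_k\quad(k\le\tau_1),\qquad\omega_k=S_{\tau_j,k}\quad(\tau_j<k\le\tau_{j+1}).$$
Call these times a *schedule* if $\omega_k\ge\ell-1/\ell$ at each of them and $\omega_k<\ell+1/\ell$ at all other $k\le n$. The *phase* is
$$\phi_k=\frac{u+S_k}{\ell+\kappa}.$$

For $\delta\in(0,1)$, call a path *good* if it has the following three properties.

**(G1)** $S_{j,k}\ge-\sqrt\ell$ for all $j\le k\le n$.

**(G2)** $|S_{k,n}-I(n-k)|\le\delta\ell$ whenever $(n-M\ell)^+\le k\le n$.

**(G3)** For every $u$, every schedule, every $j\ge1$ and every $k\le n$,
$$\phi_k\ge j+\delta\ \Longrightarrow\ \tau_j\le k\ \Longrightarrow\ \phi_k\ge j-\delta.$$

**Lemma 4.1.** *For fixed $M$ and $\delta$, $P_\eta(X\text{ is good})\to1$ uniformly in $\eta$ and $n\le M\ell^2$.*

*Proof.* By (3.4), (G1) fails with probability at most $n^2e^{-\sqrt\ell}$. By (3.3) with $p=6$, (G2) fails with probability $O(\ell^{-2})$.

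**Monotone comparison:** Let $\bar S_k=\max_{i\le k}S_i$ and $\Psi(s)=S_{T(s)}$. The function $\Psi$ is nondecreasing. Put $s_0=\ell-u>0$.

For any schedule, $S_{\tau_j}\ge\bar S_{\tau_j}-2/\ell$. Indeed, consider the level $s_0$ if $j=1$, and the level $S_{\tau_{j-1}}+\ell$ otherwise. Then $S_{\tau_j}$ is at least this level minus $1/\ell$, while by induction all earlier values are below this level plus $1/\ell$. It follows that
$$\Psi(\bar S_{\tau_j}+\ell-3/\ell)\le\bar S_{\tau_{j+1}}\le\Psi(\bar S_{\tau_j}+\ell+3/\ell)$$
when $\tau_{j+1}$ is finite. Also, $\tau_{j+1}\le T(\bar S_{\tau_j}+\ell+3/\ell)$ whenever the latter time is at most $n$. The same statements hold for $\tau_1$, with $s_0$ in place of $\bar S_{\tau_j}+\ell$.

Choose $s^\pm\in(\delta\ell/8)\mathbb Z$ with $3/\ell\le\pm(s^\pm-s_0)\le\delta\ell/4$, and define
$$G_1^\pm=\Psi(s^\pm),\qquad G_{j+1}^\pm=\Psi(G_j^\pm+\ell\pm3/\ell).$$
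By monotonicity and induction, for $k\le n$,
$$\bar S_k\ge G_j^+\ \Longrightarrow\ \tau_j\le k\ \Longrightarrow\ \bar S_k\ge G_j^-.\tag{4.1}$$

**Averaging the overshoots:** Only boundedly many values of $s^\pm$ occur as $u$ varies. By the strong Markov property and Proposition 4.1, the increments of $G^\pm$ have conditional means $\ell+\kappa+o(1)$ and bounded conditional variances. Doob's inequality therefore shows that, for any fixed $C'$ and with probability tending to one,
$$|G_j^\pm-(s^\pm\vee0)-(j-1)(\ell+\kappa)|\le\delta\ell/4$$
for all these values and all $j\le C'\ell$. Hence $|u+G_j^\pm-j(\ell+\kappa)|\le\delta\ell/2+\kappa$.

With probability tending to one, $\bar S_n\le\sum_{k\le n}\lambda_k\le CM\ell^2$. So, for $C'$ large, greater $j$ are irrelevant. Since $0\le\bar S_k-S_k\le\sqrt\ell$ by (G1), (4.1) gives (G3). □

## 5. Resampled Particle System

A configuration $(x^i,w^i)$ is *regular* if all $w^i\in(a,b)$ and $|N^{-1}\sum_iw^i-1|\le\ell^{-3}$. It is *fresh* if it consists of $N$ particles of weight one.

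**Lemma 5.1.** *From a regular start, the configuration at time $n$ is regular with probability at least $1-ne^{-N}-\ell^6/N$.*

*Proof.* A nonempty system can die out in one step only if every particle is culled. The conditional probability of extinction is then $\prod_i(1-\widehat w^i)\le e^{-N}$. Given the $\widehat w^i$, the sum of the relative weights after branching has mean $N$ and variance at most $N$. Apply Chebyshev's inequality. □

The algorithm depends only on relative weights, so it can be restarted at any time. We now run it for $n\le M\ell^2$ steps from a deterministic regular configuration, with $\mathbb A_0=1$. Let $\eta$ be the normalized weighted empirical measure of this configuration. *We work under $P_\eta$.*

The abbreviation "w.h.p." means with probability tending to one, uniformly over the permitted initial configurations and times $n$, and $o_P(1)$ is uniform in the same sense. By Lemma 3.1(d), such conclusions about the observations and the algorithm remain true whatever the initial state of the signal. They can therefore be applied to an actual run, conditionally on its past.

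Define
$$\sigma_k(1)=\frac1N\sum_iw_0^iA_{1,k}1(x_0^i),\qquad R_k=\frac{\mathbb A_k}{\sigma_k(1)},\qquad p_k^i=\frac{w_k^iR_k}{N}.$$
We call $p_k^i$ the *mass* of particle $i$. Note that $\sum_ip_0^i\delta_{x_0^i}=\eta$. For a function $F$ of ancestral lines, let $\langle F\rangle_m=\sum_ip_m^iF(\text{line of }i)$.

**Lemma 5.2.** *(a) W.h.p., $\lambda_k\le\log\ell$ and $|R_k-1|\le\ell^{-2}$ for all $k\le n$.*

*(b) Suppose we are given $O(\ell)$ triples $(k,m,F)$ with $k\le m\le n$. Each $F=F^i(\xi_k,\dots,\xi_m)\in[0,1]$ is a function of the index $i$ of the ancestor at time $k$ and of the subsequent positions. It may also depend on $Y$ and on the particle system up to time $k$. Then w.h.p., for all the triples,*
$$\Big|\langle F\rangle_m-\sum_ip_k^i\,\mathbf K_{x_k^i}\big(e^{S_{k,m}}F^i\big)\Big|\le\ell^{-2}.$$

*Proof.* The bound on $\lambda_k$ follows from (3.1) with $p=3$. Condition on observations that satisfy it.

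For $k\le r\le m$, let $f_r^j=\mathbf K_{x_r^j}(e^{S_{r,m}}F)$, with the past of line $j$ held fixed. Then $0\le f_r^j\le\epsilon^{-2}\ell$ by Lemma 3.1(a). Since branching is unbiased, $\sum_jp_r^jf_r^j$ is a martingale in $r$. The quantity
$$R_{r+1}=\sum_jp_r^jH_{r,r+1}(x_r^j)$$
is known at time $r$, so we may stop the martingale at the first $r$ with $R_{r+1}>2$.

Before stopping, the reweighted masses are each at most $2b\ell/N$, and their sum is at most $2$. The evolution step thus contributes conditional variance at most $C\ell^3b/N$. The branching step contributes at most $C\ell^2(2/N)^2N$. The stopped martingale consequently has total variance at most $C\ell^5b/N\le C\ell^{-7}$. It deviates from its initial value by more than $\ell^{-2}$ with probability $O(\ell^{-3})$.

Take $k=0$, $F=1$ and terminal time $m+1$. This martingale starts at $1$ and equals $R_{m+1}$ at time $m$. It has not been stopped before the first $m$ with $|R_{m+1}-1|>\ell^{-2}$. A union bound over $m<n$ proves (a). Stopping therefore does not occur w.h.p., and another union bound proves (b). □

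On the event in (a), a line that is not branched strictly between times $j$ and $k$ satisfies
$$\big|\log\widehat w_k-\log w_j-S_{j,k}\big|=|\log(R_j/R_k)|<1/\ell.\tag{5.1}$$
We also note that the expected number of births at any one time is at most $N$.

**Lemma 5.3.** *There is a constant $C_0>2\theta/L$ such that, with $n_0=\lceil C_0\ell\rceil$, the following holds w.h.p. At most $N/\ell$ initial particles remain unbranched through time $n_0$, and $\mathbb N_{n_0}\le N\ell^2$.*

*Proof.* Give each initial particle an independent $K$-chain $\zeta^i$, which it follows until it is branched. By (5.1), an unbranched particle has $e^{S_{n_0}(\zeta^i)}\ge a/(2b)$. Since $w_0^i>a$, the number of such particles is at most
$$a^{-1}(2b/a)^{1/2}\sum_iw_0^i\,e^{S_{n_0}(\zeta^i)/2}.$$
By Lemma 3.2, this has mean at most $CNa^{-3/2}b^{1/2}e^{-cn_0}$, which is $o(N/\ell)$ for $C_0$ large. All other particles at time $n_0$ were born in $(0,n_0]$, and the expected number of these births is at most $n_0N$. □

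From here on, we take $M>C_0+1$ and assume one of two cases:
$$\text{the start is fresh;}\quad\text{or it is regular, with }\mathbb N_0\le N\ell^2\text{ and }n\ge2n_0.\tag{5.2}$$
Let $Nq_k$ be the number of particles born by splitting at time $k\ge1$. For $s\le n_0$, put
$$U(s)=\sum_{(n-s)^+<k\le n}q_k.$$
Let $\nu_s$ be the number of times a line is split during $(n-s,n]$.

The next lemma counts births. The difficulty is that births are determined by the mass at the moment of splitting, and later observations reweight this mass by the factor $H_{k,n}$, which is not close to one. We show that these factors average out. This is an asymptotic version of the pseudo-stopping property of Nikeghbali and Yor [14].

**Lemma 5.4.** *Let $s=s(N)\le n_0$. W.h.p., $\nu_s\le C$ on every line. Moreover, $U(s)=\langle\nu_s\rangle_n+o_P(1)$.*

*Proof.* All sums over $k$ below run over $(n-s)^+<k\le n$. By (5.1), the $\lambda_k$ between two consecutive splits of a line sum to at least $\ell-1$. By (3.1), $\sum_k\lambda_k\le C\ell$ w.h.p. This proves the first claim.

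**Each $q_k$ is small:** Let $m=\lfloor\sqrt\ell\rfloor$, and work on the event in Lemma 5.2(a). A newborn particle cannot be split within $m$ steps, because $m\log\ell+1<\ell$. By (5.2), we need only consider $k\ge m$. A line split at time $k$ was then not branched strictly between $k-m$ and $k$. Hence
$$\log w_{k-m}+S_{k-m,k}\in[\ell-1,\ \ell+\log\ell+1].$$
If $F$ is the indicator of this condition, then $R_kq_k\le\langle F\rangle_k$. Apply Lemma 5.2(b), and apply Proposition 3.1(a) to each block of observations $Y_{k-m+1},\dots,Y_k$. W.h.p., for all these $k$,
$$R_kq_k\le\ell^{-2}+C\ell^{-1/4}\log\ell\ \sum_ip_{k-m}^iH_{k-m,k}(x_{k-m}^i).$$
The last sum is within $2\ell^{-2}$ of $1$, by Lemma 5.2(b) for the triples $(k-m,k,1)$ and $(0,k,1)$. Thus $\max_kq_k\le\ell^{-1/5}$ w.h.p.

**Reweighted births:** Let $\Xi_k$ be the measure that puts mass $1/N$ at each particle born by splitting at time $k$, so that $\Xi_k(1)=q_k$. Apply Lemma 5.2(b) to the indicators of descent from these particles. This gives $\langle\nu_s\rangle_n=\sum_kR_k\Xi_k(H_{k,n})+O(1/\ell)$ w.h.p. Hence
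$$\sum_k\Xi_k(H_{k,n})=\langle\nu_s\rangle_n+o_P(1),\tag{5.3}$$
and both sides are bounded by a constant w.h.p.

**Removing the reweighting:** Let $\widetilde\Xi_k=\Xi_k$ if $q_k\le\ell^{-1/5}$ and $\sum_{(n-s)^+<j\le k}q_j\le\ell^{1/10}$. Otherwise let $\widetilde\Xi_k=0$. Write $\widetilde q_k=\widetilde\Xi_k(1)$.

Under $P_\eta$, $H_{k,r}(x)$ is the ratio of the density of $Y_{k+1},\dots,Y_r$ given $X_k=x$ to their density given $Y_1,\dots,Y_k$. It is therefore a martingale in $r\ge k$, starting from $1$, for the filtration generated by the observations and the algorithm. So
$$\mathcal D=\sum_k\widetilde\Xi_k(H_{k,n}-1)=\sum_{r\le n}\ \sum_{k<r}\widetilde\Xi_k(H_{k,r}-H_{k,r-1})$$
is a sum over $r$ of martingale differences. By (3.2), the Cauchy–Schwarz inequality and (3.1),
$$\mathbf E\mathcal D^2\le C\sum_r\sum_{k<r}\gamma^{r-k}\,\mathbf E\big[\widetilde q_k^{\,2}e^{2\lambda_{k+1}}\big]\le C\,\mathbf E\sum_k\widetilde q_k^{\,2}\le C\ell^{-1/10}.$$
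With (5.3), this shows that $\sum_k\widetilde q_k\le C$ w.h.p. If all $q_k\le\ell^{-1/5}$ and the second truncation were ever active, this sum would be at least $\ell^{1/10}-1$. Hence $\widetilde\Xi_k=\Xi_k$ for all $k$ w.h.p., and (5.3) gives the result. □

We next convert births into particle numbers.

**Lemma 5.5.** *Fix $0<\delta<\theta\wedge1$ and let $s_\pm=(\theta\pm\delta)\ell/L$. W.h.p.,*
$$1_{\{n<s_-\}}+U(s_-)-\delta\le\frac{\mathbb N_n}{N}\le1_{\{n<s_+\}}+U(s_+)+\delta.$$

*Proof.* Classify the particles at time $n$ by their most recent birth.

Suppose $n\ge n_0$. By Lemma 5.1 and Lemma 5.3, restarted at time $n-n_0$, all but $N/\ell$ of the particles were born after that time w.h.p. If instead $n<n_0$, the start is fresh, and we regard the $N$ initial particles as born at time $0$. They account for the indicators.

A particle is culled at most once between its birth and its next branching. The expected number of cullings up to time $n$ is thus at most $N\ell^2+nN$. Each produces a birth with probability at most $a$, so births by culling number $o_P(N)$.

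Give each particle born at a time $k\ge n-n_0$ an independent $K$-chain $\zeta$, which it follows until it is branched. Call the particle *typical* if
$$|S_{k,k+j}(\zeta)+Lj|\le\delta\ell/2\quad\text{for all }j\le n-k.$$
By (3.3) with $p=6$, it is atypical with conditional probability $O(\ell^{-2})$. The expected number of atypical births is therefore $O(N/\ell)$.

By (5.1) and (C4), a typical particle is not split by time $n$. It is still unbranched at time $n$ if $n-k<s_-$, and it has been culled if $n-k\ge s_+$. The two bounds follow. □

We can now establish the main result.

**Proof of Theorem 2.1.**

**Reduction to phases:** Assume (5.2), and fix a small $\delta$. By Lemma 4.1, $\mathbf E_\eta\Pi_n(\text{not good})\to0$. So by Lemma 5.2(b), lines whose paths are not good have total mass $o_P(1)$ at time $n$. The same holds for lines with initial weight below $\sqrt a$, because w.h.p.
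$$\sum_{i:\,w_0^i<\sqrt a}p_0^iH_{0,n}(x_0^i)\le C\ell^3\sqrt a\to0.$$

By (G1) and (5.1), none of the remaining lines is ever culled. The splitting times of each of them form a schedule with $u=\log w_0$.

Let $s$ be $s_-$ or $s_+$, and put $\rho'=Is/\ell=\rho\pm I\delta/L$. If $s\le n$, then (G2) gives $|\phi_n-\phi_{\lfloor n-s\rfloor}-\rho'|\le2\delta$ for large $N$. By (G3), the $j$th split falls in $(n-s,n]$

- if $\phi_n-\rho'+3\delta<j\le\phi_n-\delta$, and
- only if $\phi_n-\rho'-3\delta<j\le\phi_n+\delta$.

This remains true if $s>n$, since the start is then fresh and $\phi_n\le\rho'+\delta$.

Put $\delta_1=(4+I/L)\delta$ and
$$\chi^\pm(\phi)=\#\{j\ge1:\ \phi-\rho\mp\delta_1\le j\le\phi\pm\delta_1\}.$$
These functions are bounded. Combine the preceding bounds with Lemmas 5.4 and 5.5, and apply Lemma 5.2(b) to $\chi^\pm(\phi_n)$. W.h.p.,
$$B^--2\delta\le\frac{\mathbb N_n}{N}\le B^++2\delta,\tag{5.4}$$
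where
$$B^\pm=1_{\{n<s_\pm\}}+\sum_ip_0^iH_{0,n}(x_0^i)\ \Pi_n^{x_0^i}\Big(\chi^\pm\Big(\frac{\log w_0^i+S_n^\eta}{\ell+\kappa}\Big)\Big).$$
The coefficients $p_0^iH_{0,n}(x_0^i)$ sum to one.

**square wave:** Condition on the initial sample, which is fresh. The sum in $B^\pm$ is then $\Pi_n^\eta(\chi^\pm(S_n/(\ell+\kappa)))$. Since $n=o(\ell^2)$, (3.3) gives $S_n(X)/(\ell+\kappa)=t_n+o_P(1)$. For small $\delta$, both $B^-$ and $B^+$ therefore equal the stated count up to $o_P(1)$, with the indicator supplying the term $j=0$. Let $\delta\to0$.

**damping:** Again condition on the initial sample. By Proposition 3.1(b), the law of $(S_n^\eta-J_n^{\pi_0})/(\ell+\kappa)$ under $\Pi_n^x$ approaches the centered normal law of variance $vt$, uniformly in $x$. The indicators in $B^\pm$ vanish. The restriction $j\ge1$ is immaterial because the phase tends to infinity. Without that restriction, $\chi^\pm$ are periodic step functions, and their Gaussian averages differ from (2.1) by $O(\delta)$. Let $\delta\to0$ in (5.4).

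**equilibrium:** Fix $M$ and restart at time $n-\lfloor M\ell^2\rfloor$. By Lemmas 5.1 and 5.3, the configuration at that time satisfies (5.2) with probability tending to one. The preceding argument applies to each term of $B^\pm$, with $\log w_0^i$ merely shifting the phase. It shows that $\mathbb N_n/N$ is within $o_P(1)$ of a convex combination of values of $\Theta_\rho(vM,\cdot)$. By (2.1), these values converge uniformly to $\rho$ as $M\to\infty$. □

**Remark 5.1.** The filter remains consistent in the troughs of the wave. Let $n\to\infty$ with $ne^{-N}\to0$, and restart $\min(n,\lfloor\ell\rfloor)$ steps earlier. Lemmas 5.1, 5.2(b) and 3.1(b) show that the normalized weighted particle average of any bounded measurable $f$ is $\pi_n(f)+o_P(1)$. This holds even when only $o(N)$ particles are present.

## 6. Appendix 1: Proof of Proposition 3.1

**Random signs:** We use a splitting in the style of the Mineka coupling; see Lindvall and Rogers [13]. Condition on $Y$ and on $X_0,X_2,X_4,\dots$. The $X_j$ with $j$ odd are then independent, with $\mu$-densities proportional to
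$$\mathsf k(X_{j-1},x)\,\alpha_{j+1}(x)\,\mathsf k(x,X_{j+1}).$$
After normalization, these densities are at least $\beta_j=\epsilon^4e^{-\lambda_{j+1}}$.

Hence $X_j$ can be generated as follows. With probability $\beta_j$, draw $x_j^+$ and $x_j^-$ independently from $\mu$. Otherwise, let $x_j^+=x_j^-$ be one draw from the residual law. Then select one of the two by an independent fair sign $\varsigma_j$.

Let $\mathcal H$ be generated by everything except the signs, and put $D_j=\frac12\log[\alpha_{j+1}(x_j^+)/\alpha_{j+1}(x_j^-)]$. Then
$$S_n(X)=S_n^\circ+\sum_{j<n,\ j\text{ odd}}\varsigma_jD_j,\tag{6.1}$$
where $S_n^\circ$ and the $D_j$ are $\mathcal H$-measurable. Given $Y$, the $D_j$ are independent, and the law of $D_j$ is a fixed function of $Y_{j+1}$. The same construction works under $\Pi_n$, using only $Y_1,\dots,Y_n$ and $j<n$.

If $h(x)\ne h(x')$, the continuous function $\log(g_x/g_{x'})$ takes both signs on $\mathbb R^d$. For any $\delta>0$, it therefore takes values in $(0,2\delta)$ on a nonempty open set. The conditional density of $Y_{j+1}$ given earlier observations is at least $e^{-\lambda}g$. By (C2) and Fubini's theorem, there are $\delta',c_\delta>0$ such that, for every initial law,
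$$P(\delta'\le|D_j|\le\delta\mid Y_1,\dots,Y_j;\ D_i,\ i<j)\ge c_\delta.\tag{6.2}$$

**Part (a):** Take $\delta=1$, and let $r$ count the odd $j<m$ with $|D_j|\ge\delta'$. By Erdős's form of the Littlewood–Offord inequality [5], given $\mathcal H$, the sum (6.1) falls in any open interval of length $2\delta'$ with probability at most $2^{-r}\binom r{\lfloor r/2\rfloor}\le r^{-1/2}$. The supremum in (a) is thus at most
$$C(1+t)/\sqrt m+P(r<c_1m/4\mid Y).$$
The last term does not depend on $x$, and its mean is exponentially small by (6.2). Markov's inequality gives (a).

**Part (b):** By Lemma 3.1(d), we may take $(X,Y)$ stationary and indexed by $\mathbb Z$. It is ergodic by (C1). Put $f_k=\log\alpha_k(\xi_{k-1})$. Almost surely, $\max_{k\le n}\lambda_k=O(\log n)$.

By Lemma 3.1(b), changing the initial law changes $\Pi_n(\sum_kf_k)$ by at most $2\sum_k\gamma^{k-1}\lambda_k<\infty$. With Lemma 3.1(a), this proves the assertion about $J_n$. It also shows that the choice of centering in (b) is immaterial.

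Again by Lemma 3.1(b),
$$|\operatorname{Cov}_{\Pi_n^\eta}(f_j,f_k)|\le C\lambda_j\lambda_k\gamma^{|j-k|}.$$
Now let $j\le k\le n$. By parts (b) and (c) of that lemma, the law of $(\xi_{j-1},\xi_{k-1})$ under $\Pi_n^\eta$ is within $C(\gamma^j+\gamma^{n-k})$ in total variation of the law of $(X_{j-1},X_{k-1})$ given the whole two-sided sequence $Y$.

Fix $m$. The terms with $|j-k|>m$ contribute at most $C\gamma^m\sum_{j\le n}\lambda_j^2$ to the variance of $S_n$. Replacing the other terms by their stationary versions costs $O(m\log^2n)$. Apply the ergodic theorem and then let $m\to\infty$. Almost surely and uniformly in $\eta$,
$$\frac1n\operatorname{Var}_{\Pi_n^\eta}(S_n)\to v=\sum_{k\in\mathbb Z}\mathbf E\operatorname{Cov}\big(\log g(V_0),\log g(V_k)\mid Y\big)<\infty.$$

Conditioning on $\mathcal H$ shows that both $\operatorname{Var}_{\Pi_n^\eta}(S_n)$ and $\sum_{k\le n}\operatorname{Var}_{\Pi_n^\eta}(f_k)$ are at least $\sum_{j<n,\ j\text{ odd}}\mathbf E[D_j^2\mid Y]$. This sum grows linearly, by (6.2) and the ergodic theorem. In particular, $v>0$.

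We finally use Dobrushin's theorem, as stated by Sethuraman and Varadhan [17, Theorem 1.1]. Consider a triangular array of Markov chains with contraction coefficients at most $\gamma<1$, and summands that are functions of single states, bounded by $C_n$. If $C_n^2$ divided by the sum of their variances tends to zero, then the standardized sum is asymptotically standard normal, whatever the initial laws.

Here $C_n=O(\log n)$, so the theorem applies along every sequence of initial states. This gives the uniform convergence in (b). □

## 7. Appendix 2: Proof of Proposition 4.1

**Tail bound:** By (3.4), $\sup_z\sum_{n\ge0}P_z(S_n\le1)<\infty$. By the strong Markov property, the expected number of visits of $S$ to any unit interval is therefore bounded. Also $T(u)<\infty$ almost surely. Using (3.1), for $u,t>0$,
$$P_z(O(u)>t)\le\sum_{i\ge0}\sum_{n\ge1}P_z\big(S_{n-1}\in[u-i-1,u-i),\ \lambda_n>t+i\big)\le Ce^{-t}.$$
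Write $\mathsf o(z,u)=\mathbf E_zO(u)$. We claim that, for every $r>0$,
$$\sup_{z,z'}\ \sup_{|u'-u|\le r}|\mathsf o(z,u)-\mathsf o(z',u')|\to0\quad\text{as }u\to\infty.\tag{7.1}$$

**Equal signal states:** First let $z=(x,\eta)$ and $z'=(x,\eta')$. Fix $\delta>0$ and use the representation (6.1). With $\Delta$ from Lemma 3.1(c), consider
$$W_n=\Delta+u-u'-2\sum_{j<n,\ j\text{ odd},\ |D_j|\le\delta}\varsigma_jD_j.$$
Given $\mathcal H$, this walk has independent symmetric steps of size at most $2\delta$, and $|W_0|\le r+\lambda_1+C$. By (6.2), its conditional variance tends to infinity in probability, uniformly in the initial conditions.

The walk cannot jump over $[\delta,3\delta]$. By the reflection principle and the central limit theorem, its first entrance time $\tau$ into this interval is tight, uniformly in $x,\eta,\eta'$ and $|u-u'|\le r$.

Construct $X'$ from $X$ by reversing the signs at the odd sites $j<\tau$ with $|D_j|\le\delta$. The decision to reverse a sign depends only on $\mathcal H$ and on earlier signs. So $(X',Y)$ has the same law as $(X,Y)$.

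Put $S_n=S_n^\eta(X)$ and $S'_n=S_n^{\eta'}(X')$. By Lemma 3.1(c), there is a deterministic $n_1$ such that
$$0\le(S'_n-u')-(S_n-u)\le4\delta\quad\text{for all }n\ge\tau\vee n_1.$$
As $u\to\infty$, both passage times $T=T(u)$ and $T'=T'(u')$ exceed $\tau\vee n_1$ with probability tending to one, by (3.1). In that case $T'\le T$, and
$$S'_{T'}-u'\le S_{T'}-u+4\delta\le S_T-u+4\delta.$$
The tail bound gives uniform integrability, so $\mathsf o(z',u')\le\mathsf o(z,u)+4\delta+o(1)$. By symmetry, and since $\delta$ is arbitrary, (7.1) holds when the signal states agree.

**Different signal states:** For fixed $m$, the Markov property gives
$$\mathsf o(z,u)=\mathbf E_z\,\mathsf o(Z_m,u-S_m)+o(1),$$
uniformly in $z$. Couple the two signals so that they agree at time $m$ with probability at least $1-(1-\epsilon)^m$. The variables $S_m$ and $S'_m$ are uniformly integrable by (3.1). Apply the previous case on the event of agreement, and then let $m\to\infty$. This proves (7.1).

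**Existence of the limit:** For $u'>u$, the strong Markov property at $T(u'-u)$ gives
$$\mathsf o(z,u')=\mathbf E_z\,\mathsf o\big(Z_{T(u'-u)},\ u-O(u'-u)\big).$$
Fix $z_0$. By the tail bound and (7.1),
$$\sup_z\sup_{u'>u}|\mathsf o(z,u')-\mathsf o(z_0,u)|\to0\quad\text{as }u\to\infty.$$
Hence $\mathsf o(z,u)$ converges, uniformly in $z$, to a constant $\kappa$. As with the cycle lengths in classical renewal theory [18], this constant does not depend on the initial state. □
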